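# LIMITING BEHAVIOR OF CONIC TRAJECTORIES AND AN EXPONENTIAL LOWER BOUND FOR COPOSITIVE AND HYPERBOLIC FORMULATIONS OF MATRIX SCALING

Claude

*Autonomous unpublished manuscript*

The optimal value of the $n\times n$ matrix scaling problem is a concave semialgebraic function of the matrix, and $n^2$ exponential cones suffice to express it. We consider conic programs in which the matrix enters linearly and whose cones are, in any combination, completely positive cones, copositive cones, hyperbolicity cones of any degree and their duals, and three-dimensional semialgebraic cones. Suppose that $n\ge4$ and that such a program approximates the optimal value on all positive matrices within a finite factor, however large. We show that its cones have total dimension at least $\binom{n}{\lceil n/3\rceil}$. When $3$ divides $n$, this bound is attained up to a factor $O(n\log n)$. One consequence is that the completely positive representation of mixed-binary quadratic programs has no polynomial-size extension to convex hulls of mixed-binary second-order cone sets. The proof rests on the limiting behavior of trajectories of centers: rescaling a program along them produces a program of no larger dimension that has all the scaling symmetries of the problem.

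## 1. Introduction.

Call a convex cone $C\subseteq\mathbb R^m$ *proper* if it is closed and pointed and has interior points, and write $C^*$ for its dual. For an $n\times n$ matrix $Y$ with positive entries, the matrix scaling problem is to compute
$$\operatorname{cap}(Y)=\inf\Big\{\sum_{i,j}u_iY_{ij}v_j:\ u,v>0,\ \prod_i u_iv_i=1\Big\}.\tag{1}$$
Its value approximates the permanent (Linial, Samorodnitsky and Wigderson 2000):
$$\operatorname{per}(Y)^{1/n}\le \operatorname{cap}(Y)/n\le \mathrm e\,\operatorname{per}(Y)^{1/n}.\tag{2}$$

We ask how large a conic program must be to reproduce this value, even roughly. Given a polyhedron $\mathcal P$ and proper cones $C_1,\dots,C_r$, all independent of $Y$, let
$$F(Y)=\sup\{z:\ (Y,z,x)\in\mathcal P,\ x\in C_1\times\dots\times C_r\}.\tag{3}$$
The *dimension* of (3) is $\sum_i\dim C_i$. Linear constraints are not counted, and their coefficients may be arbitrary real numbers. By geometric programming duality,
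$$\operatorname{cap}(Y)=\max\Big\{z:\ \nu\ge0,\ \sum_j\nu_{ij}=\sum_j\nu_{ji}=\frac zn\ \ \forall i,\ \ \sum_{i,j}\nu_{ij}\log\frac{\nu_{ij}}{Y_{ij}}\le0\Big\}.\tag{4}$$
So dimension $3n^2$ is enough if exponential cones are allowed. Since $\operatorname{cap}$ is semialgebraic, one might expect algebraic cones to do about as well.

A homogeneous polynomial $h$ is *hyperbolic* with respect to $e$ if $h(e)\neq0$ and, for each real $x$, all zeros of $\lambda\mapsto h(x-\lambda e)$ are real. These zeros are the *eigenvalues* of $x$. The points with nonnegative eigenvalues form the *hyperbolicity cone* of $h$. We call a proper cone *admissible* if it is of one of the following types:

(A) a hyperbolicity cone;

(B) the image $q(\mathbb R^N_+)$ of an orthant under a homogeneous quadratic map $q$;

(C) the dual of a cone of type (A) or (B);

(D) a semialgebraic cone of dimension at most three.

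Type (A) contains the second-order, semidefinite and spectrahedral cones. Type (B) contains the completely positive cones, type (C) the copositive cones, and type (D) the three-dimensional power cones with rational exponents. Neither the degree in (A) nor the number $N$ in (B) is restricted. Our main result concerns programs satisfying two assumptions.

**Assumption 1 (Admissibility).** The cones $C_1,\dots,C_r$ are admissible.

**Assumption 2 (Finite Approximation Factor).** There is a constant $c$, which may depend on $n$ in any way, such that $c^{-1}\operatorname{cap}(Y)\le F(Y)\le c\operatorname{cap}(Y)$ for all $Y>0$.

We prove that, under these assumptions and for $n\ge4$, the dimension of (3) is at least
$$\binom{n}{\lceil n/3\rceil}=\Theta\big((27/4)^{n/3}/\sqrt n\big),\qquad (27/4)^{1/3}=1.889\ldots$$
By (2), one may replace $\operatorname{cap}$ by $\operatorname{per}^{1/n}$. Assumption 2 refers to all positive matrices. We make no claim about approximation on a bounded range of entries, or about programs that receive the numbers $\log Y_{ij}$ as data.

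Lower bounds for conic formulations have mostly been obtained for polytopes. For semidefinite formulations, see Lee, Raghavendra and Steurer (2015) and the recent preprint arXiv:2612.35578. That route meets an obstacle at the completely positive cone. Burer (2009) represented all mixed-binary quadratic programs over this cone. Fiorini, Massar, Patra and Tiwary (2015) showed that every 0/1 polytope whose vertices are recognized by a small circuit has a small completely positive formulation, so a lower bound for such a polytope would be a circuit lower bound. We are not aware of an earlier superpolynomial bound for completely positive or copositive formulations of a polynomially solvable problem.

Hyperbolicity cones also need a separate argument, since some of them have no semidefinite formulation (OpenAI 2026). Saunderson (2020) found obstructions to formulations over products of hyperbolicity cones of small degree. Our bound does not involve the degree. In the semidefinite case, it bounds the number of scalar variables whatever the order of the matrix inequalities.

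Our starting point is the work of Monteiro and Tsuchiya (1996) on monotone complementarity problems. They proved the estimate $|t\dot x_j(t)|\le Cx_j(t)$, divided the components of the trajectory by $1$, $\sqrt t$ and $t$, and identified the system solved by the limit. We show that an estimate of this kind forces a similar normal form in every proper semialgebraic cone. For cones of types (A)–(C), the exponents are tied together only by midpoint relations, the simplest being $\frac12=\frac12(0+1)$.

Several other ingredients have precedents. Limits of linear images of convex cones go back to Benzécri (1960). Midpoint relations occur in the mediated sets of Reznick (1989) and in the tropical spectrahedra of Allamigeon, Gaubert and Skomra (2020). Bodirsky, Kummer and Thom (2022) used scalings by infinitesimals to exclude semidefinite formulations. Our final count of balanced sets is of the kind used for monotone circuits by Jerrum and Snir (1982).

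In §2 we derive the normal form of a trajectory and of its derivative. In §3 we show that limits of admissible cones are admissible, and we study their symmetries. The lower bound is proved in §4. In §5 we apply it to matrix scaling, to mixed-binary second-order cone sets and to sparse matrices. The Appendix contains the nearly matching construction.

We use the following notation. The positive orthant is $\mathbb R^m_{++}$, and $[n]=\{1,\dots,n\}$. When a cone $C$ is understood, $x\preceq y$ means $y-x\in C$. Two curves in $C$ are *comparable* if $M^{-1}x(t)\preceq y(t)\preceq Mx(t)$ for a constant $M$. For a matrix $D$ and $t>0$ we put $t^D=\exp(D\log t)$, and "diagonalizable" means over $\mathbb R$. The derivative of $h$ in the direction $a$ is $\partial_ah$. A face of a cone is regarded as a cone in its own linear span.

## 2. Limiting behavior of the trajectories.

This section describes a semialgebraic trajectory, and the cone around it, as $t$ tends to $0$.

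We use standard facts from Bochnak, Coste and Roy (1998). Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $f$ on $(0,1]$ has a convergent Puiseux expansion at $0$; if $f$ is bounded, it therefore converges and $t\dot f(t)\to0$.

Limits of closed sets are taken in the sense of Painlevé and Kuratowski, that is, as pointwise limits of distance functions. Hence a semialgebraic family of closed convex cones has a limit as $t\to0$, and the limit is a semialgebraic closed convex cone. Every sequence of closed convex cones has a convergent subsequence. If such cones converge, their duals converge to the dual of the limit, and each compact subset of the interior of the limit eventually lies in their interiors (Rockafellar and Wets 1998, Chapters 4 and 11).

**Theorem 2.1.** *Let $C\subseteq\mathbb R^m$ be a proper semialgebraic cone. Let $x:(0,1]\to\operatorname{int}C$ be semialgebraic, with $x(t/2)$ comparable to $x(t)$. Then there is a diagonalizable matrix $D$ with rational eigenvalues for which the following statements hold:*

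*(a) The cone $C^0=\lim_{t\to0}t^{-D}C$ is proper and semialgebraic, and $\lambda^DC^0=C^0$ for all $\lambda>0$.*

*(b) The limit $x^0=\lim_{t\to0}t^{-D}x(t)$ exists and lies in $\operatorname{int}C^0$, and $\lim_{t\to0}t^{-D}\,t\dot x(t)=Dx^0$.*

*(c) If $y(t)$ is comparable to $x(t)$, then $t^{-D}y(t)$ is bounded as $t\to0$.*

*Moreover, let $B_1,\dots,B_k$ be commuting diagonalizable matrices such that $2^{B_i}C=C$ and $2^{B_i}x(t)$ is comparable to $x(t)$ for each $i$. Then $D$ can be chosen to commute with every $B_i$.*

The proof depends on a lemma about the local norms
$$\|v\|_t=\inf\{\lambda>0:\ -\lambda x(t)\preceq v\preceq\lambda x(t)\}.$$

**Lemma 2.2.** *Under the hypotheses of Theorem 2.1, there are a diagonalizable $D$ with rational eigenvalues, commuting with every $B_i$, and a constant $\rho$ such that, for all $v$ and all small $t$,*
$$\rho^{-1}\|v\|\le\|t^Dv\|_t\le\rho\|v\|.\tag{5}$$

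**Proof.** For $v\ne0$, the function $\|v\|_t$ is semialgebraic in $t$. It is therefore asymptotic to a positive multiple of $t^{-\alpha(v)}$ for some rational $\alpha(v)$. Put $\alpha(0)=-\infty$. The sets $\{v:\alpha(v)\le\alpha\}$ and $\{v:\alpha(v)<\alpha\}$ are subspaces.

By hypothesis, $\|2^{B_i}v\|_t$ and $\|v\|_t$ agree up to a constant factor. So these subspaces are invariant under $2^{B_i}$, and hence under $B_i$. Since the $B_i$ are simultaneously diagonalizable, the second subspace has a complement $V_\alpha$ in the first that is invariant under all of them. Then $\mathbb R^m=\bigoplus V_\alpha$. Let $D$ act on $V_\alpha$ as multiplication by $\alpha$.

For $v=\sum v_\alpha$, the quantity $\|t^Dv\|_t\le\sum t^\alpha\|v_\alpha\|_t$ is bounded as $t\to0$. It therefore converges to a seminorm $p(v)$, uniformly on the unit sphere. By construction, $p$ is positive on each $V_\alpha\setminus\{0\}$.

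The norms $\|\cdot\|_t$ and $\|\cdot\|_{t/2}$ agree up to a constant factor. Hence so do
$$p(2^{-D}v)=\lim_{t\to0}\|(t/2)^Dv\|_t\qquad\text{and}\qquad p(v)=\lim_{t\to0}\|(t/2)^Dv\|_{t/2}.$$
The kernel of $p$ is thus invariant under $2^{-D}$, so it is the sum of its intersections with the spaces $V_\alpha$. These intersections are zero. Hence $p$ is a norm, and (5) follows. □

**Proof of Theorem 2.1.** If $y(t)$ is comparable to $x(t)$, then $\|y(t)\|_t$ is bounded, and (5) gives (c). In particular, $x_t=t^{-D}x(t)$ converges to a point $x^0$. Also $t\dot x_t=t^{-D}t\dot x(t)-Dx_t$ tends to $0$. By (5), the ball of radius $1/\rho$ about $x_t$ lies in $t^{-D}C$. So $x^0\in\operatorname{int}C^0$, which proves (b).

Suppose that $\pm v\in C^0$. For any $\lambda>0$, the points $x^0\pm\lambda v$ are interior to $C^0$, so $x_t\pm\lambda v\in t^{-D}C$ for small $t$. By (5), $\lambda\|v\|\le\rho$. Thus $v=0$, and $C^0$ is pointed. Finally, $\lambda^DC^0=\lim(t/\lambda)^{-D}C=C^0$. □

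In the setting of Monteiro and Tsuchiya (1996), the cone is an orthant, comparability follows from their Lemma 3.5(a), and the eigenvalues of $D$ lie in $\{0,\frac12,1\}$. There the limit cone is the orthant again. In general $C^0$ differs from $C$, and it has the one-parameter symmetry group $\lambda^D$ whether or not $C$ does.

## 3. Symmetries of the limit cones.

Here we establish the two properties of admissible cones needed in §4.

Attach *weights* $w_1,\dots,w_m\in\mathbb Q^d$ to the coordinates of $\mathbb R^m$. For $s\in\mathbb R^d_{++}$, let $s^w=\prod_k s_k^{w_{(k)}}$, where $w_{(k)}$ is the $k$th entry of $w$, and let $S(s)=\operatorname{diag}(s^{w_1},\dots,s^{w_m})$. A cone is *invariant* if every $S(s)$ maps it onto itself. A vector $\varphi\in\mathbb R^m$ *respects midpoints* if
$$w_i+w_j=2w_k\ \Longrightarrow\ \varphi_i+\varphi_j=2\varphi_k.$$
The indices need not be distinct, so $\varphi_i$ depends only on $w_i$. We write $\Phi=\operatorname{diag}(\varphi)$.

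**Theorem 3.1.** *Let $C$ be an invariant proper cone of type (A), (B) or (C), and let $\varphi$ respect midpoints. Then $\exp(\theta\Phi)C=C$ for every real $\theta$.*

For $a\in C$, let $C/a$ denote the cone $\operatorname{cl}(C+\mathbb Ra)$ modulo its lineality space. Its dual is the exposed face $C^*\cap a^\perp$.

**Proposition 3.2.** *If $C$ is admissible, then so are its faces, the cones $C/a$, and the limit cones $C^0$ of Theorem 2.1.*

Both proofs come at the end of the section. We first study hyperbolic polynomials. In Lemmas 3.3–3.5 and Corollary 3.6, hyperbolicity cones need not be pointed, and a nonzero constant counts as hyperbolic, with cone $\mathbb R^m$.

**Lemma 3.3.** *Let $h$ be hyperbolic with respect to $e$, with cone $C$.*

*(a) $C$ is convex, and $\operatorname{int}C$ is a connected component of $\{h\neq0\}$. Any interior point may replace $e$, and $h$ has no complex zero whose imaginary part lies in $\operatorname{int}C$. If $h(e+\theta v)$ does not depend on $\theta$, then $\partial_vh=0$.*

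*(b) For $a\in C$, the polynomial $\partial_ah$ is either zero, or hyperbolic with respect to $e$ with a cone containing $C$. The cone of the last nonzero derivative $\partial_a^ph$ has interior $\operatorname{int}C+\mathbb Ra$.*

*(c) Every face of $C$ is a hyperbolicity cone.*

*(d) If hyperbolic polynomials $h_k$ of a fixed degree converge to $h_0\ne0$, and their cones converge to a cone $C^0$ with interior points, then $C^0$ is a hyperbolicity cone of $h_0$.*

**Proof.** For (a), see Gårding (1959) and Renegar (2006). The first assertion of (b) is Proposition 2.11 of Ng and Saunderson (2025). Part (c) is Corollary 3.4 of Lourenço, Roshchina and Saunderson (2021).

The second assertion of (b) is also known, and we recall the argument. One inclusion follows from the first assertion, which also shows that $a$ has exactly $p$ positive eigenvalues. As $\theta\to+\infty$, $p$ eigenvalues of $x+\theta a$ tend to $+\infty$. The others tend to the eigenvalues of $x$ for $\partial_a^ph$, because $\theta^{-p}h(\cdot+\theta a)\to\partial_a^ph/p!$. This gives the other inclusion.

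For (d), choose $e\in\operatorname{int}C^0$ with $h_0(e)\ne0$. For large $k$, $h_k$ is hyperbolic with respect to $e$. By continuity of zeros, so is $h_0$, and the smallest eigenvalue converges locally uniformly. □

A polynomial is *isobaric* for given weights if all its monomials $x^\kappa$ have the same weight $\sum\kappa_iw_i$. In the next two lemmas the weights may be real vectors. If a hyperbolic polynomial is isobaric, then its cone is invariant. Indeed, the connected group of the $S(s)$ preserves each component of $\{h\ne0\}$.

**Lemma 3.4.** *Let $h(x_0,y)=x_0^pf(y)+g(y)$ be hyperbolic, where $p\ge1$, $f\neq0$ and $g\ne0$, and let its cone $C$ contain $a=(1,0)$. Suppose that $h$ is isobaric when $x_0$ has weight $w_0$ and $y_i$ has weight $w_i$. Then $w_0+w_j=2w_k$ for some $j,k\geq1$.*

**Proof.** We use induction on the degree. Discard the variables $y_i$ that do not occur in $h$; at least one remains. If all remaining weights equal $w_0$, take $j=k$.

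Otherwise, the convex hull of all the weights has a vertex $w_j\ne w_0$. The projection onto the coordinates of weight $w_j$ is a limit of positive multiples of matrices $S(s)$, so it maps $C$ into $C$. Since $C$ has interior points, there is $b\in C$, supported on these coordinates, with $\partial_bh\ne0$. If $\partial_bf$ and $\partial_bg$ are both nonzero, we apply the induction hypothesis to $\partial_bh$. Two cases remain, and they rely on two observations.

First, by Lemma 3.3(a) and Hurwitz's theorem, for real $y$ the polynomial
$$\zeta^pf(y+\eta b)+g(y+\eta b)\tag{6}$$
either vanishes identically or has no zero with $\zeta$ and $\eta$ both in the open upper half-plane $H$.

Second, let $P$ and $Q$ be nonconstant real polynomials such that $P(\zeta)+Q(\eta)\ne0$ on $H\times H$. Then both are linear, with slopes of the same sign. To see this, suppose that $\deg P\geq2$. The number of solutions of $P(\zeta)=c$ in $H$ is constant as $c$ varies in either open half-plane, and it is positive for large imaginary $c$. So $P$ takes every nonreal value on $H$, while $-Q$ takes some nonreal value there. This is a contradiction. The claim about the slopes is then immediate.

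*Case 1: $\partial_bf=0$ and $\partial_bg\ne0$.* Applying the observations to (6) for generic $y$, we get $p=1$ and $\partial_b^2g=0$. So $h$ is affine on planes parallel to $a$ and $b$. For $v=\partial_bh(e)\,a-\partial_ah(e)\,b$, the function $h(e+\theta v)$ is then constant, whence $\partial_vh=0$. Both coefficients in $v$ are nonzero by Lemma 3.3(b). Thus $\partial_ah$ and $\partial_bh$ are proportional. This is impossible, because they are nonzero and have different weights.

*Case 2: $\partial_bg=0$ and $f_1:=\partial_bf\ne0$.* Divide (6) by $\zeta^p$ and use $-1/\zeta\in H$ as a new variable. The observations give $p=1$ and show that $\kappa=-g/f_1$ is positive at generic real points.

We claim that $\kappa$ is a polynomial. Write $e=(e_0,e')$. Since $\partial_bh=x_0f_1$ is hyperbolic, $f_1(e')\ne0$ and the zeros of $\theta\mapsto f_1(y+\theta e')$ are real. If $\operatorname{Im}x\in\operatorname{int}C$, the zeros of $\eta\mapsto h(x+\eta b)$ lie in the lower half-plane, so $\operatorname{Im}(h/\partial_bh)(x)\ge0$. Hence, for real $x_0$ and $y$, the function
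$$R(\theta)=\frac{f}{f_1}(y+\theta e')-\frac{\kappa(y+\theta e')}{x_0+\theta e_0}$$
has nonnegative imaginary part on $H$. At a real point, all Laurent coefficients of negative order of such a real rational function are nonpositive.

Suppose that $\kappa(y+\theta e')$ has a pole at $\theta_0$, of order $l$ and with leading coefficient $c\ne0$. The coefficient of $(\theta-\theta_0)^{-l}$ in $R$ is $c'-c/(x_0+\theta_0e_0)$, where $c'$ does not depend on $x_0$. This is positive for a suitable $x_0$, a contradiction.

Thus $f_1(y+\theta e')$ divides $g(y+\theta e')$ in $\mathbb R[\theta]$ for every $y$. Its leading coefficient is the constant $f_1(e')$, so the division can be carried out in $\mathbb R[y][\theta]$. Setting $\theta=0$ proves the claim.

Consequently, $\kappa$ is a nonzero positive semidefinite quadratic form of weight $w_0+w_j$. It contains a term $y_k^2$, and so $w_0+w_j=2w_k$. □

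**Lemma 3.5.** *A hyperbolic polynomial that is isobaric for the weights $w_i$ is also isobaric for every $\varphi$ that respects midpoints.*

**Proof.** We use induction on the degree, constants being trivial. As in the previous proof, the cone $C$ contains a vector $a$, supported on coordinates of a single weight $w_0$, with $\partial_ah\neq0$. After a change of basis among these coordinates, $a=(1,0)$ and
$$h=\sum_{l=0}^px_0^lf_l(y),\qquad p\ge1,\quad f_p\ne0.$$
By the induction hypothesis for $\partial_ah$, all monomials containing $x_0$ have the same $\varphi$-weight $\delta$.

Suppose that $f_0$ has a monomial of another $\varphi$-weight. Replacing $\varphi$ by $-\varphi$ if necessary, we may assume that the largest $\varphi$-weight $\delta'$ in $f_0$ exceeds $\delta$. Let $g$ be the part of $f_0$ of $\varphi$-weight $\delta'$, and put $\varphi_0'=\varphi_0+(\delta'-\delta)/p$. Then, as $t\to0$,
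$$h_t=t^{\delta'}h\big(t^{-\varphi_0'}x_0,\ (t^{-\varphi_i}y_i)_i\big)\ \longrightarrow\ h_0=x_0^pf_p(y)+g(y).$$

We check that $h_0$ is hyperbolic. Let $C_t$ be the cone of $h_t$ obtained by rescaling $C$. By Lemma 3.3(b), $\operatorname{int}C+\mathbb Ra$ is the open cone of $f_p$. Since $f_p$ is isobaric for $\varphi$, this set also equals $\operatorname{int}C_t+\mathbb Ra$. Fix a point $(0,y)$ in it.

The line $\mathbb R\times\{y\}$ meets $\operatorname{int}C_t$ in an interval unbounded above. The left endpoint of this interval, if finite, is a zero of $h_t(\cdot,y)$. These zeros are bounded for $t\in[0,1]$, because the leading coefficient $f_p(y)\ne0$ is fixed. So for large $e_0$, the point $(e_0,y)$ lies in every $\operatorname{int}C_t$ and is not a zero of $h_0$. By continuity of zeros, $h_0$ is hyperbolic with respect to this point, and its cone contains $a$.

Now $h_0$ is isobaric for the weights $(w_0,\varphi'_0)$ and $(w_i,\varphi_i)$. Lemma 3.4 gives $j,k$ with $w_0+w_j=2w_k$ and $\varphi_0'+\varphi_j=2\varphi_k$. Since $\varphi$ respects midpoints, $\varphi_0'=\varphi_0$. This contradicts $\delta'>\delta$. □

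Fix $\omega\in\mathbb R^d$ with entries linearly independent over $\mathbb Q$, and write $t^\omega=(t^{\omega_1},\dots,t^{\omega_d})$.

**Corollary 3.6.** *Let the weights be rational, and let $\varphi$ respect midpoints. Suppose that $\Sigma$ is a hyperbolicity cone and that $S(t^\omega)\Sigma$ converges, along a sequence $t\to0$, to a cone $\Sigma^0$ with interior points. Then $\exp(\theta\Phi)\Sigma^0=\Sigma^0$ for all $\theta$.*

**Proof.** Let $h$ define $\Sigma$. After multiplication by a suitable power of $t$, the polynomial $h\circ S(t^\omega)^{-1}$ converges to a nonzero polynomial $h_0$. By the choice of $\omega$, $h_0$ is isobaric. Apply Lemmas 3.3(d) and 3.5. □

We turn to cones of type (B). The next lemma is a bounded version of the simplicial partitions used to test copositivity (see Bundfuss and Dür 2008).

**Lemma 3.7.** *Let $\beta$ be a symmetric bilinear form with $\beta(y,y)\ge0$ on $\mathbb R^N_+$. Then $\mathbb R^N_+$ is a union of at most $N!$ cones, each generated by $N$ vectors $g_1,\dots,g_N$ with $\beta(g_i,g_j)\ge0$ for all $i,j$.*

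**Proof.** Let $g$ minimize $\beta(y,y)$ over the unit simplex. The optimality condition gives $\beta(g,y)\ge\beta(g,g)\ge0$ on the simplex. Every $y\ge0$ is the sum of a nonnegative multiple of $g$ and a point of one of the $N$ facets of the orthant. Apply induction to each facet, and add the generator $g$. □

By Carathéodory's theorem, a proper cone generated by finitely many quadratic images of orthants is of type (B). One adds $m$ copies of each map, in separate variables.

**Lemma 3.8.** *Let $q^k:\mathbb R^N\to\mathbb R^m$ be homogeneous quadratic maps, and let $C^k$ be the closed convex cone generated by $q^k(\mathbb R^N_+)$. If $C^k$ converges to a proper cone $C$, then $C$ is of type (B).*

**Proof.** Choose a linear function $\ell$ with $\ell(v)\ge2\|v\|$ on $C$. Then $\ell(v)\ge\|v\|$ on $C^k$ for large $k$. By Lemma 3.7, we may replace $q^k$ by $N!$ maps of the form
$$\sum_{i,j} a_{ij}y_iy_j,\qquad a_{ij}=a_{ji},\qquad \ell_{ij}:=\ell(a_{ij})\ge0.$$
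We suppress $k$ and the index of the map. After scaling the variables and passing to a subsequence, each $\ell_{ii}$ is constantly $0$ or constantly $1$, and each $\ell_{ij}$ is bounded or tends to infinity.

Call the pair $(i,j)$ *tame* if $\ell_{ii}=\ell_{jj}=1$ and $\ell_{ij}$ is bounded. Since $a_{ii}$, $a_{jj}$ and $a_{ii}+2a_{ij}+a_{jj}$ lie in $C^k$, we have $\|a_{ij}\|\le\ell_{ij}+2$. So we may assume that $a_{ij}\to\bar a_{ij}$ for tame pairs.

For every other pair, after passing to a further subsequence, we can write $a_{ij}=\ell_{ij}b_{ij}$ with $b_{ij}\to\bar b_{ij}\in C$. If $\ell_{ij}\to\infty$, this follows on dividing $a_{ii}+2a_{ij}+a_{jj}$ by $2\ell_{ij}$. If $\ell_{ii}=0$, then $a_{ii}=0$, so $2a_{ij}+\varepsilon a_{jj}\in C^k$ for all $\varepsilon>0$. Hence $a_{ij}\in C^k$ and $\|a_{ij}\|\le\ell_{ij}$, which again gives the assertion.

For each index set $I$ all of whose pairs are tame, the map $\sum_{i,j\in I}\bar a_{ij}y_iy_j$ sends $\mathbb R^I_+$ into $C$. We claim that these maps and the rays through the $\bar b_{ij}$ generate $C$.

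A point of $C$ is a limit of sums of $m$ points of the form $\sum a_{ij}y_iy_j$ with $y\geq0$. In each summand, all the nonnegative numbers $\ell_{ij}y_iy_j$ are bounded. Along a subsequence, the summand comes from a fixed map and these numbers converge. Let $I$ consist of the $i$ with $\ell_{ii}=1$ and $\lim y_i>0$. All pairs in $I$ are tame. In the limit, the tame pairs contribute a value of the map belonging to $I$, and the other pairs contribute nonnegative multiples of the $\bar b_{ij}$. □

We can now prove the two results stated at the beginning of the section.

**Proof of Proposition 3.2.** The assertions are clear for type (D). For type (A), they follow from parts (c), (b) and (d) of Lemma 3.3. In the last case, one normalizes the polynomials and takes a convergent subsequence.

Let $C=q(\mathbb R^N_+)$. Lemma 3.8 covers $C^0$. Applied to a constant sequence, it also covers $C/a$, which is the closure of a linear image of $C$. Now take $\ell\in C^*$ and apply Lemma 3.7 to $\ell\circ q$. In each resulting cone, the zeros of $\ell\circ q$ form a union of cones spanned by subsets of the generators. Hence the exposed face $C\cap\ell^\perp$ is of type (B).

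Duality commutes with limits, and it exchanges exposed faces with the quotients $C/a$. This settles these three operations for type (C). Finally, every face is reached by taking exposed faces finitely many times. □

**Proof of Theorem 3.1.** For type (A), apply Corollary 3.6 with $\Sigma=C$. Type (C) follows from types (A) and (B) by duality. So let $C=q(\mathbb R^N_+)$.

A theorem of Schneider and Vidyasagar (1970) states that $\exp(\theta B)C\subseteq C$ for all $\theta\geq0$, provided that $y^TBx\ge0$ whenever
$$x\in C,\qquad y\in C^*,\qquad y^Tx=0.\tag{7}$$
It therefore suffices to show that (7) implies $y^T\Phi x=0$. Fix such $x$ and $y\neq0$.

For $I\subseteq[N]$, let $R_I$ be the set of $s\in\mathbb R^d_{++}$ such that $S(s)x=q(z)$ for some $z\ge0$ with support exactly $I$. These sets cover $\mathbb R^d_{++}$. They are semialgebraic, so membership in them is decided by the signs of finitely many nonzero polynomials. At the point $t^\omega s$ (componentwise product), each of these polynomials has a single dominant monomial as $t\to0$. Its sign for small $t$ is therefore independent of $s$. Hence there is one set $I$ such that, for every $s$, we have $t^\omega s\in R_I$ for all sufficiently small $t$.

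Let $U$ be the span of the orbit $\{S(s)y\}$. It has a basis of joint eigenvectors of the $S(s)$. Consider the spectrahedral cone
$$\Sigma=\{\eta\in U:\ \text{the form }z\mapsto\eta^Tq(z)\text{ is positive semidefinite on }\mathbb R^I\}.$$
If $s\in R_I$, then $\eta^TS(s)x\ge0$ for all $\eta\in\Sigma$. Moreover, $S(s)^{-1}y\in\Sigma$. Indeed, this vector lies in $C^*$, so its quadratic form is nonnegative on $\mathbb R^I_+$, and by (7) the form vanishes at an interior point of $\mathbb R^I_+$.

It follows that each point of the orbit of $y$ lies in $S(t^\omega)\Sigma$ for small $t$, and that $\eta^Tx\ge0$ on $S(t^\omega)\Sigma$ for small $t$. In particular, $\Sigma$ has interior points in $U$. It is thus the hyperbolicity cone of a determinant, once the common kernel of the forms is removed.

Let $\Sigma^0$ be a limit of $S(t^\omega)\Sigma$ along a sequence $t\to0$. It contains the orbit of $y$, so it has interior points in $U$, and $\eta^Tx\ge0$ on it. By Corollary 3.6, $y^T\exp(\theta\Phi)x\ge0$ for all real $\theta$. Equality holds at $\theta=0$, so the derivative $y^T\Phi x$ vanishes. □

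## 4. The lower bound.

We now combine §§2 and 3. It costs nothing to allow sparse matrices. Let $G\subseteq[n]\times[n]$ be a bipartite graph whose set $\mathcal M$ of perfect matchings, viewed as permutations, is nonempty. For $Y\in\mathbb R^G_+$, put
$$\gamma(Y)=\max_{\sigma\in\mathcal M}\Big(\prod_iY_{i\sigma(i)}\Big)^{1/n}.$$
Let $\mu(G)$ be the largest number of $\sigma\in\mathcal M$ with $\sigma(I)=J$, over all $I,J\subseteq[n]$ with $n/3\le|I|=|J|\le2n/3$.

**Theorem 4.1.** *Let $n\ge4$. Suppose that a program (3) with data $Y\in\mathbb R^G$ satisfies Assumption 1, and that $c^{-1}\gamma\le F\le c\gamma$ on $\mathbb R^G_{++}$ for some constant $c$. Then its dimension is at least $|\mathcal M|/\mu(G)$.*

Before giving the proof, we put the program in a form suited to taking limits. Consider a cone
$$K=\mathbb R^G_+\times\mathbb R_+\times\mathbb R^l_+\times C_1\times\dots\times C_r$$
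with admissible $C_i$, and write $Y(v)$ and $z(v)$ for the first two components of a point $v$. A *model* consists of such a cone $K$, a linear subspace $L$, and a semialgebraic map $\xi:\mathbb R^G_{++}\to L\cap\operatorname{int}K$ such that, for some constant $M$,
$$z(v)\le M\gamma(Y(v))\quad\text{for all }v\in L\cap K,\tag{8a}$$
$$Y/M\le Y(\xi(Y))\le Y,\qquad z(\xi(Y))\ge\gamma(Y)/M,\tag{8b}$$
$$\xi(Y)\preceq M\lambda\,\xi(Y')\quad\text{whenever }Y\le\lambda Y'.\tag{8c}$$
The dimension of the model is $\sum\dim C_i$. The point $\xi(Y)$ plays the role of an analytic center.

**Lemma 4.2.** *A program as in Theorem 4.1 yields a model of no larger dimension.*

**Proof.** Homogenize the inequalities of $\mathcal P$ with a variable $\lambda\ge0$, introduce slack variables, and impose $Y\ge0$ and $z\ge0$. This gives a pair $(K,L)$. For each $Y>0$, the cone $L\cap K$ contains a point $v$ with
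$$Y(v)=Y,\qquad z(v)\ge\gamma(Y)/(2c).\tag{9}$$
Inequality (8a) holds, with constant $c$, at the points with $\lambda>0$ and $Y(v)>0$. These points are dense in $L\cap K$, so it holds throughout.

Replace $K$ by its smallest face containing $L\cap K$. This face is a product of faces, and by (9) the first two factors are unchanged. Now $L$ meets $\operatorname{int}K$.

Suppose that some nonzero $a\in L\cap K$ has $Y(a)=0$. Then $z(a)=0$ by (8a). Replace $K$ by $K/a$, which is the product of the corresponding quotients of the factors, and replace $L$ by its image. A point of $L$ whose image is interior to $K/a$ lies in $\operatorname{int}K+\mathbb Ra$. So it has the same $Y$ and $z$ as a point of $L\cap\operatorname{int}K$. Hence (8a) persists at interior points, and by continuity at all points. Property (9) and strict feasibility persist as well.

This step lowers the dimension of $K$, so after finitely many repetitions no such $a$ remains. By Proposition 3.2, all factors are still admissible. The sets
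$$Q(Y)=\{v\in L\cap K:\ Y(v)\le Y\}$$
are now compact.

Let $m=\dim K$. The centroid $\bar v$ of a compact convex set $Q$ of dimension at most $m$ satisfies $\bar v-(v-\bar v)/m\in Q$ for all $v\in Q$. So $Q(Y)$ contains a point $\bar v$ with $v\preceq(m+1)\bar v$ for all $v\in Q(Y)$. Let $\xi(Y)$ be a semialgebraic selection of a point with this property. It is interior to $K$, because $Q(Y)$ meets $\operatorname{int}K$. Property (8b) follows from (9), and (8c) follows from $Q(Y)\subseteq\lambda Q(Y')$. □

A vector $s=(u,v)\in\mathbb R^{2n}_{++}$ acts on the data by $(s\cdot Y)_{ij}=u_iY_{ij}v_j$, and
$$\gamma(s\cdot Y)=\Big(\prod_ks_k\Big)^{1/n}\gamma(Y).\tag{10}$$
Let $\mathbf 1_i\in\mathbb R^n$ denote the $i$th unit vector, and let $E\in\mathbb R^G$ have all entries equal to one.

**Lemma 4.3.** *Every model yields a model of the same dimension with the following additional property. In suitable bases of the factors of $K$, the coordinates carry weights in $\mathbb Q^{2n}$ such that*
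$$S(s)K=K,\qquad S(s)L=L,\qquad \xi(s\cdot Y)=S(s)\xi(Y)\qquad\text{for all }s\in\mathbb R^{2n}_{++}.$$
*The weight of $Y_{ij}$ is $(\mathbf 1_i,\mathbf 1_j)$, and that of $z$ is $(1/n,\dots,1/n)$.*

**Proof.** Let $s_k(t)$ have $k$th entry $t$ and all other entries $1$. We construct commuting diagonalizable matrices $D_1,\dots,D_{2n}$ with rational eigenvalues, block diagonal with respect to the factors of $K$. Suppose that, for $i<k$ and $\lambda>0$, the matrix $\lambda^{D_i}$ already preserves $K$ and $L$, and that $\xi(s_i(\lambda)\cdot Y)=\lambda^{D_i}\xi(Y)$.

Consider the trajectory $x(t)=\xi(s_k(t)\cdot E)$. By (8c), it is comparable to $x(t/2)$, to $2^{D_i}x(t)$ for $i<k$, and to $\xi(s_k(t)\cdot Y)$ for each fixed $Y$. Apply Theorem 2.1 in each factor of $K$, counting every half-line as a factor. The resulting blocks form a matrix $D_k$ that commutes with the earlier ones. By (8a), (8b) and (10), $t^{D_k}$ acts on the $Y$-coordinates as $s_k(t)$ does, and it multiplies $z$ by $t^{1/n}$.

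Define
$$K^0=\lim_{t\to0}t^{-D_k}K,\qquad L^0=\lim_{t\to0}t^{-D_k}L,\qquad \xi^0(Y)=\lim_{t\to0}t^{-D_k}\xi(s_k(t)\cdot Y).$$
The last limit exists by Theorem 2.1(c), and it is semialgebraic in $Y$. The factors of $K^0$ are admissible by Proposition 3.2. Relations (8b) and (8c) pass to the limit. Since $\xi^0(E)\in\operatorname{int}K^0$, relation (8c) shows that every $\xi^0(Y)$ is interior.

A point of $L^0\cap\operatorname{int}K^0$ is a limit of points of $t^{-D_k}L$, and these lie in $t^{-D_k}K$ for small $t$. They satisfy (8a) by (10). Hence (8a) holds on $L^0\cap\operatorname{int}K^0$, and so on its closure $L^0\cap K^0$. Thus $(K^0,L^0,\xi^0)$ is a model.

Substituting $\lambda t$ for $t$ in the three limits gives the required identities for $D_k$. The earlier identities survive because the matrices commute. After $2n$ steps, diagonalize the $D_k$ simultaneously in each factor. □

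**Proof of Theorem 4.1.** Take a model as in Lemma 4.3. Write each weight as $w=(\alpha,\beta)$ with $\alpha,\beta\in\mathbb Q^n$. If more than $2n/3$ entries of $\alpha$ have a common value, let $\varphi(w)$ be that value. Otherwise call $w$ *balanced* and put $\varphi(w)=0$.

We claim that, for each $\sigma\in\mathcal M$, some coordinate of some $C_i$ has a balanced weight with
$$\alpha_j=\beta_{\sigma(j)}\qquad\text{for all }j.\tag{11}$$

Let $Y^\varepsilon$ equal $1$ on the edges of $\sigma$ and $\varepsilon$ on the other edges. By (8c), $\xi(Y^\varepsilon)$ is bounded as $\varepsilon\to0$. It therefore converges to a point $\bar v\in L\cap K$, and $z(\bar v)\ge1/M$. Let $K'$ be the smallest face of $K$ containing $\bar v$, and let $C_i'$ be its factor in $C_i$. By (8c), each of $\bar v$ and $S(s)\bar v$ is dominated by a multiple of the other. Hence $K'$ is invariant.

Now let $s=(u,v)$ range over the group defined by $u_jv_{\sigma(j)}=1$ for all $j$. For such $s$, we have $s\cdot Y^\varepsilon\le E$ when $\varepsilon$ is small, and so $S(s)\bar v\preceq M\xi(E)$. Every point of $K'$ is dominated by a multiple of $\bar v$, so its orbit under this group is bounded. Thus, for each weight $w$ occurring in the span of $K'$, the function $s^w=\prod_ju_j^{\alpha_j-\beta_{\sigma(j)}}$ is bounded. This means that $w$ satisfies (11).

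Suppose that no weight occurring in the span of any $C_i'$ is balanced. Three subsets of $[n]$ with more than $2n/3$ elements each have a common element. So, for any three of these weights, there is an index $j$ such that $\varphi(w)=\alpha_j$ for all three.

In particular, $\varphi$ respects midpoints on the span of $C_i'$. The cone $C_i'$ is admissible by Proposition 3.2. If it is of type (A), (B) or (C), then $\exp(\theta\Phi)$ preserves it by Theorem 3.1. If it is of type (D), it has at most three weights. Then $\exp(\theta\Phi)$ coincides on its span with some $S(s)$, and again preserves it.

The map $\exp(\theta\Phi)$ also preserves the half-lines. It preserves $L$, because $L$ is the sum of its intersections with the weight spaces. Therefore $\exp(\theta\Phi)\bar v\in L\cap K$ for all $\theta$.

Since $n\ge4$, we have $\varphi=0$ on the weights of the $Y_{ij}$, while $\varphi=1/n$ on the weight of $z$. So this point has the same $Y$-component as $\bar v$, and its $z$-component is $\exp(\theta/n)z(\bar v)$. For large $\theta$ this contradicts (8a), and the claim follows.

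It remains to count. For a balanced weight $(\alpha,\beta)$, some union $I$ of level sets of $\alpha$ has between $n/3$ and $2n/3$ elements. One takes a level set of size at least $n/3$ if there is one, and otherwise adds level sets until this size is reached. Let $J$ consist of the indices at which $\beta$ takes one of the values $\alpha_j$, $j\in I$. Then (11) implies $\sigma(I)=J$. Each balanced weight thus serves at most $\mu(G)$ matchings, and the cones $C_i$ have at least $|\mathcal M|/\mu(G)$ coordinates in total. □

Semialgebraicity excludes logarithmic factors in Lemma 2.2. It cannot be dropped from (D), because the exponential cone is three-dimensional and gives the small formulation (4).

## 5. Matrix scaling and related problems.

We first obtain the result announced in §1, together with the version in which the data appear in the objective function.

**Theorem 5.1.** *Let $n\ge4$. Under Assumptions 1 and 2, the dimension of (3) is at least $\binom n{\lceil n/3\rceil}$. The same holds if (3) is replaced by*
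$$F(Y)=\inf\{\langle Y,X\rangle:\ (X,x)\in\mathcal P,\ x\in C_1\times\dots\times C_r\}.\tag{12}$$

**Proof.** Let $G$ be the complete bipartite graph. Since $\gamma\le\operatorname{per}^{1/n}\le n\gamma$, relation (2) shows that Theorem 4.1 applies. Exactly $j!(n-j)!$ permutations map a given $j$-set onto another. So $|\mathcal M|/\mu(G)=\binom n{\lceil n/3\rceil}$.

For (12), replace the product of the cones by its smallest face $C$ containing every feasible $x$. Then $\mathcal P$ contains a point with $x\in\operatorname{int}C$. Duality with a polyhedral constraint (Rockafellar 1970, Theorem 31.1) gives
$$F(Y)=\max\{z:\ \eta\in C^*,\ \langle Y,X\rangle-\eta^Tx\ge z\ \text{ for all }(X,x)\in\mathcal P\}.$$
The last condition is polyhedral in $(Y,z,\eta)$, and the factors of $C^*$ are admissible. This is a program of the form (3). □

In particular, a formulation over a single completely positive or copositive cone needs matrices of order greater than $1.37^n$ for large $n$.

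Burer and Dong (2012) extended Burer's representation to quadratic constraints, at the price of using generalized completely positive cones. The next result shows that the standard cone cannot do this in polynomial size. Let $\mathcal Z$ be the set of triples $(Y,z,P)$ such that $P$ is a permutation matrix and
$$0\le Y\le P,\qquad 0\le z\le\Big(\prod_i\sum_jY_{ij}\Big)^{1/n}.$$
This compact set can be described with $n^2$ binary variables, $O(n^2)$ linear constraints and $O(n)$ three-dimensional second-order cones (Ben-Tal and Nemirovski 2001).

**Corollary 5.2.** *Let $n\geq4$. If $\operatorname{conv}\mathcal Z=\{p:\ (p,x)\in\mathcal P\text{ for some }x\in C_1\times\dots\times C_r\}$ for a polyhedron $\mathcal P$ and admissible cones $C_i$, then $\sum\dim C_i\ge\binom n{\lceil n/3\rceil}$.*

**Proof.** Since $\mathcal Z$ is bounded, homogenizing $\mathcal P$ gives a description of the convex cone generated by $\mathcal Z$. Hence
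$$F(Y)=\sup\{z:\ (Y',z,P)\in\operatorname{cone}\mathcal Z,\ Y'\le Y\}$$
is of the form (3). Using a single permutation gives $F\ge\gamma$. By superadditivity of the geometric mean, the points belonging to any one permutation contribute at most $\gamma(Y)$ to $z$. So $F\le n!\,\gamma$, and Theorem 4.1 applies. □

Finally, sparse matrices give a bound that is exponential in the number of data entries.

**Corollary 5.3.** *There are an integer $\Delta$ and, for infinitely many $n$, a graph $G$ with $\Delta n$ edges for which every program as in Theorem 4.1 has dimension at least $(5/3)^n$.*

**Proof.** Let $G$ be a $\Delta$-regular bipartite Ramanujan graph (Marcus, Spielman and Srivastava 2015). The van der Waerden bound gives $|\mathcal M|\ge(\Delta/\mathrm e)^n$.

Take $I$ and $J$ as in the definition of $\mu(G)$. A matching with $\sigma(I)=J$ uses only edges in $I\times J$ and $I^c\times J^c$. By the expander mixing lemma, there are at most $(5\Delta/9+2\sqrt\Delta)n$ such edges.

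Bregman's inequality bounds the number of perfect matchings by $\prod_i(d_i!)^{1/d_i}$, where the $d_i$ are the row degrees. Also $(d!)^{1/d}\le1.01\,d/\mathrm e+O(1)$. By the arithmetic-geometric mean inequality, $\mu(G)\le(0.6\,\Delta/\mathrm e)^n$ when $\Delta$ is large enough. □

## Appendix.

We show that for $n=3p$ there is a program (3) satisfying Assumption 1, with $F=\operatorname{cap}$, whose dimension is $O\big(n\log n\binom np\big)$.

Introduce nonnegative variables $X_{ij}$ and $\zeta$. Introduce also nonnegative variables $T_{b,I}$ for $b\in\{0,1,2\}$ and $I\subseteq[n]$ with $1\le|I|\le p$, and $T_J$ for $J\subseteq[n]$ with $|J|=2p$. Identify $T_{b,\{k\}}$ with $X_{bp+1,k}$, and impose
$$T_{b,I}\le T_{b,I\setminus\{k\}}^{\,1-1/j}\,X_{bp+j,k}^{\,1/j}\qquad(k\in I,\ j=|I|\ge2),$$
$$T_{I\cup I'}^2\le T_{0,I}\,T_{1,I'}\qquad(I\cap I'=\emptyset,\ |I|=|I'|=p),$$
$$\zeta\le T_J^{2/3}\,T_{2,[n]\setminus J}^{1/3}\qquad(|J|=2p).$$
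For given $X$, the largest feasible $\zeta$ is $\min_\sigma(\prod_iX_{i\sigma(i)})^{1/n}$. By linear programming duality for the assignment problem, this number is at least $1$ exactly when $X_{ij}\ge u_iv_j$ for some $u,v>0$ with $\prod u_iv_i=1$. Hence $\operatorname{cap}(Y)$ is the infimum of $\langle Y,X\rangle$ over the feasible points with $\zeta=1$.

Each constraint of the first or third kind can be written with $O(\log n)$ additional nonnegative variables and $2\times2$ linear matrix inequalities (Sagnol 2013). Constraints of the second kind need no additional variables. Since $\sum_{j\le p}\binom nj\le2\binom np$, we obtain a pointed spectrahedral cone $Q$ of dimension $O\big(n\log n\binom np\big)$. In its span, $Q$ is of type (A).

Finally, $\operatorname{cap}(Y)$ is the largest $z$ for which the linear function $\langle Y,X\rangle-z\zeta$ belongs to $Q^*$. This is a program (3) with a single cone of type (C).
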